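\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Semiparametric incomplete models]{Finite-sample inference and irrefutable sets in semiparametric incomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which values of a bounded target can be ruled out in incomplete models with an arbitrary, possibly infinite-dimensional, parameter and an unrestricted covariate distribution. The values that remain form the \emph{irrefutable set}, which can be much larger than the sharp identified set. With i.i.d.\ covariates and a measurability condition, an optimal-transport confidence region is valid in finite samples under every selection mechanism, and it shrinks into the irrefutable set of the limiting distribution of the data. If in addition the outcome space is finite or a closedness condition holds, every honest confidence region covers each point of that set at the nominal level, at every i.i.d.\ sample size. Our region is then maximally consistent.

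For Borel models with finitely many outcomes and nonempty predictions, a one-sided uniform law of large numbers is necessary and sufficient for the identified sets of all structural parameters to be attained, up to total variation limits. It holds in semi-algebraic models with unknown latent distribution. We also obtain a finite-sample test of the nonparametric random utility model, with any number of goods, that is consistent against every violation when expenditure is continuously distributed given relative prices.

\medskip
\noindent\textit{Keywords}: Incomplete models, independence restrictions, testability, finite-sample inference, optimal transport, random utility.

\medskip
\noindent\textit{JEL codes}: C12, C14, C57
\end{abstract}

\maketitle

\section*{Introduction}

We consider structural models that assign a set of possible outcomes to each value of the covariates and of a latent variable, where the latter is independent of the former. Li and Henry (2022) construct exact finite-sample confidence regions for parametric models of this kind, with no assumption on how outcomes are selected. They also prove a maximal consistency theorem: under infinite exchangeability, their test of a given parameter value is consistent whenever any valid test is. They leave open the case of infinite-dimensional parameters, and single out semiparametric models with independence restrictions as the next step. That case matters because economic theory rarely specifies the distribution of heterogeneity, or the functional form through which covariates act.

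The main obstacle is that identification no longer describes what can be learned. When covariates are continuous, no covariate value is seen twice, and a rich model can fit every sample from a distribution that it cannot generate. For instance, a mean is point identified when data are missing at random, but it cannot be estimated uniformly well (Robins and Ritov, 1997). Conditional independence is a strong restriction, but no valid test has power against it (Shah and Peters, 2020). A theory of maximal consistency must therefore first find the set to which a confidence region can be expected to shrink.

We characterize that set for a general parameter space, and we construct a region that attains it. Attach to each covariate value a \emph{random} outcome distribution. Call the result a randomized structure if almost every finite sample of such pairs can be fitted, to any accuracy, by one parameter value. The \emph{irrefutable set} is the identified set computed over randomized structures. Theorem~\ref{thm:main} shows that an optimal-transport confidence region eventually excludes everything outside this set. This half needs only i.i.d.\ covariates and a measurability condition. The theorem also shows that no honest procedure excludes a point of the set with probability above its nominal error rate, at any sample size. This half needs either a finite outcome space or a closedness condition. The target can be a subvector or an average counterfactual, and specification tests are included. Our region is valid under arbitrarily dependent selection, while its competitors need only be valid under i.i.d.\ sampling.

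We then compute the irrefutable set in three classes of models. The first consists of Borel models with finitely many outcomes and nonempty predictions. We give a necessary and sufficient condition for the identified set of every structural parameter to be attained, up to total variation limits. It holds for semi-algebraic models with an unknown latent distribution, which include entry games and random coefficient choice models.

In the second class, independence is the only restriction on the distribution of latent types, and the types may be infinite-dimensional. The testable content is given by a family of multi-marginal transport problems. We deduce that the entire content of the nonparametric random utility model can be tested on one cross-section in which no two consumers face the same budget, provided expenditure is continuously distributed given relative prices. The test of Kitamura and Stoye (2018) is asymptotic and uses finitely many budgets, and McFadden (2005) treats infinite families of budgets at the population level. We know of no earlier test for continuous budgets that is valid in finite samples and consistent against all violations.

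The third class has finitely many outcomes and contains an unrestricted function of a continuous covariate. Under compactness and continuity in the parameters, the irrefutable set is the identified set of the model in which that function is replaced by an unobserved variable. This gives a closed form for the limit of honest inference with data missing at random.

Identification in incomplete models is studied by Ekeland, Galichon and Henry (2010), Galichon and Henry (2011), Schennach (2014) and Chesher and Rosen (2017). On finite-sample inference, the closest work after Li and Henry (2022) is Kaido and Zhang (2025). They allow nonparametric components with finitely many outcomes, assume independence across units in their main result, and assess power by simulation. The preprint \emph{Permutation Tests for Compatibility} (2026) gives finite-sample tests of instrument validity with a binary instrument. Le Cam and Schwartz (1960) and Larsson, Ruf and Ramdas (2026) give abstract topological criteria for the existence of consistent procedures and of nontrivial tests. Applied impossibility results usually rest on total variation limits (Bahadur and Savage, 1956; Romano, 2004), or on weak limits together with continuity of the test (Bertanha and Moreira, 2020). The irrefutable set lies between these two kinds of limits and can differ from both.

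Several ingredients are borrowed. The bound by the worst selection and the de Finetti step follow Li and Henry (2022). The lower bound resamples from a large finite population, as in Barber (2020). Randomized structures are Young measures (Valadier, 1990), used here as limit objects are used in property testing (Lov\'asz and Szegedy, 2010). Consistency with all finite samples appears in Chambers, Echenique and Shmaya (2014) and in Alon, Hanneke, Holzman and Moran (2021). One-sided uniform convergence is the condition for consistent learning in Vapnik (1998).

\subsubsection*{Notation and preliminaries}
The outcome space $\Y$ and the covariate space $\X$ are Polish, and the latent space $\U$ is standard Borel. We write $\Delta(\mathcal S)$ for the Borel probability measures on $\mathcal S$, with the topology of weak convergence, denoted $\Rightarrow$. We write $Pf$ for $\int f\,dP$, $\delta_x$ for a point mass, and $x^{(m)}$ for $(x_1,\ldots,x_m)$. The covariate marginal of $P\in\Delta(\Y\times\X)$ is $P_X$. The empirical laws of the sample and of its covariates are $\hat P_n$ and $\hat P_{X,n}$. Total variation distance is $\sup_A|P(A)-P'(A)|$, and $|\cdot|$ is the maximum norm. Infima over empty sets equal $+\infty$.

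\emph{Measurable} means universally measurable. A correspondence $F$ is measurable if $\{x:F(x)\cap O\neq\varnothing\}$ is measurable for every open $O$. We use two facts from chapter~7 of Bertsekas and Shreve (1978). Projections of Borel sets are measurable. The supremum of a bounded Borel function over the nonempty sections of a Borel set is measurable, and it is attained within any $\varepsilon>0$ by a measurable selection.

\subsubsection*{Overview}
Section~\ref{sec:model} sets out the model and defines the irrefutable set. Section~\ref{sec:inference} constructs the confidence region and states the main theorem. Section~\ref{sec:classes} treats the three classes of models. All proofs are in appendices~\ref{sec:proofs} and~\ref{sec:lemmas}.

\section{Theoretical framework}\label{sec:model}

\subsection{Structural model}
Let $\Theta$ be any nonempty set. Each \emph{structure} $\theta\in\Theta$ specifies a latent distribution $Q_\theta$ on $\U$ and a set of predicted outcomes $G_\theta(u,x)\subseteq\Y$, where $G_\theta$ has a Borel graph. The following definition is that of Li and Henry (2022).

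\begin{definition}[Compatibility]
The set $\mathcal P_\theta^{(n)}$ consists of the laws of samples $(Y^{(n)},X^{(n)})$ such that, for some $U^{(n)}\sim Q_\theta^{\otimes n}$ independent of $X^{(n)}$, we have $Y_i\in G_\theta(U_i,X_i)$ almost surely for all $i$. We write $\mathcal P_\theta:=\mathcal P_\theta^{(1)}$.
\end{definition}

The selection of $Y_i$ may depend on the whole latent sample. The set $\mathcal P_\theta$ is convex, and $P\in\mathcal P_\theta$ implies $P^{\otimes n}\in\mathcal P_\theta^{(n)}$. The outcome distributions allowed at covariate value $x$ are
\[
\mathcal C_\theta(x):=\{k\in\Delta(\Y):k\otimes\delta_x\in\mathcal P_\theta\}.
\]
We call the model \emph{discrete} if $\Y$ is finite and no prediction is empty. By Artstein (1983), $k\in\mathcal C_\theta(x)$ then holds if and only if
\begin{equation}\label{eq:artstein}
k(A)\leq\pi_\theta(A|x):=Q_\theta\{u:G_\theta(u,x)\cap A\neq\varnothing\}\quad\text{for all }A\subseteq\Y.
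\end{equation}

\subsection{Examples}

\begin{example}[Interval-censored regressor]\label{ex:interval}
Let $Y=\beta V^*+U$, where $V^*\in[\underline V,\overline V]$ is unobserved and $X=(\underline V,\overline V)$. Li and Henry (2022) take $U$ to be normal. Here $\theta=(\beta,Q)$, with $\beta\in[0,1]$ and $Q$ any law on $\mathbb R$.
\end{example}

\begin{example}[Games and discrete choice]\label{ex:games}
Let $G(u,x;\beta)$ be the set of pure Nash equilibria of a finite game whose payoffs are polynomials in the Euclidean vectors $(u,x,\beta)$. Let it be $\Y$ when there is no such equilibrium. Again $\theta=(\beta,Q)$ with $Q$ unrestricted. The one-player case includes multinomial choice with random coefficients.
\end{example}

\begin{example}[Random utility]\label{ex:rum}
Let $\Y=\mathbb R_+^L$ be the space of bundles and $\X=\mathbb R_{++}^L$ the space of prices divided by expenditure. Call a set of pairs $(y,p)$ \emph{rational} if $p\cdot y=1$ on it and it satisfies the generalized axiom of revealed preference. The axiom says that in any cycle $p_1\cdot y_2\leq1,\ldots,p_l\cdot y_1\leq1$ formed from its elements, no inequality is strict. Choices that maximize a locally nonsatiated utility function form a rational set. Conversely, by Reny (2015), all choices in a rational set maximize one quasiconcave nondecreasing utility function that rises strictly when all quantities do. That function may be discontinuous.

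Let $\Theta$ contain every structure for which $\{(y,p):y\in G_\theta(u,p)\}$ is rational for each $u$. Predictions may be empty at some budgets. We take $\U=[0,1]$, into which any standard Borel space of types can be coded.
\end{example}

\begin{example}[Data missing at random]\label{ex:mar}
Given $X=x$, a binary response has mean $\eta_1(x)$. It is observed with probability $\eta_2(x)\geq\kappa>0$, independently of its value. The outcome $Y$ is $0$, $1$ or ``missing'', and $\theta=(\eta_1,\eta_2)$ is any pair of Borel functions with the stated ranges.
\end{example}

\subsection{Target of inference}
Each structure comes with a Borel function $g_\theta:\X\to[0,1]^r$, and the target is $P_Xg_\theta$. If $g_\theta$ does not depend on $x$, the target is a function of $\theta$, such as a rescaled subvector. If $g_\theta\equiv0$, a confidence region is a specification test, which rejects when the region is empty. We call the model \emph{Borel} if $\Theta$ is standard Borel and if $Q_\theta$, $g_\theta$ and the graph of $G_\theta$ are jointly Borel in $\theta$ and their other arguments.

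The sharp identified set is
\[
I(P):=\{P_Xg_\theta:\theta\in\Theta,\ P\in\mathcal P_\theta\}.
\]
We use two enlargements of it, both made of limits of points $t_j\in I(P_j)$. For $I^+(P)$, the laws $P_j$ have covariate marginal $P_X$ and converge to $P$ in total variation. For $I^w(P)$, we only require $P_j\Rightarrow P$.

\begin{definition}[Honest regions]
Fix $\alpha\in(0,1)$. A confidence region $C_n$ is a measurable correspondence from samples to $[0,1]^r$, with closed and possibly empty values. It is \emph{honest} if $P^{\otimes n}(t\in C_n)\geq1-\alpha$ for every $P$ and every $t\in I(P)$.
\end{definition}

\subsection{The irrefutable set}
Let $\mathcal A:=\Delta(\Y)\times[0,1]^r$. The implications of the model at finitely many covariate values are collected in
\[
\K(x^{(m)}):=\big\{(k_i,g_\theta(x_i))_{i\leq m}:\ \theta\in\Theta,\ k_i\in\mathcal C_\theta(x_i)\text{ for all }i\big\}\subseteq\mathcal A^m .
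\]

\begin{assumption}[Measurability]\label{ass:meas}
For every $m$, the correspondence $\K$ is measurable on $\X^m$.
\end{assumption}

This holds whenever $\K$ is that of a Borel model (lemma~\ref{lem:borel}), as it is in all four examples.

\begin{definition}[Irrefutable set]\label{def:phi}
A \emph{randomized structure} is the law of a triple $(X,K,S)\in\X\times\Delta(\Y)\times[0,1]^r$ whose i.i.d.\ copies satisfy
\[
(K_i,S_i)_{i\leq m}\in\cl\K(X^{(m)})\quad\text{almost surely, for every }m.
\]
It \emph{generates} the law $P=\E[K\otimes\delta_X]$ and the value $t=\E S$. The \emph{irrefutable set} $\Phi(P)$ is the set of $t$ such that some randomized structure generates $(P,t)$.
\end{definition}

Two things distinguish this from identification. The structure that fits a finite sample may change with the sample. The outcome distribution $K$ may also be random given $X$, in which case only its conditional mean is matched to the data.

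\section{Finite-sample inference}\label{sec:inference}

\subsection{Test statistic}
Choose a totally bounded metric $\rho\leq1$ that generates the topology of $\Y\times\X$. Every Polish space has one. Let $\mathcal F$ be the set of $1$-Lipschitz functions with values in $[0,1]$, which is convex and compact in the uniform norm. Then
\[
W(P,P'):=\max_{f\in\mathcal F}(Pf-P'f)
\]
is the optimal-transport distance with cost $\rho$, and it metrizes weak convergence (Dudley, 2002, sections 11.3 and 11.8). Define
\[
\mathcal D(P;\theta):=\inf\{W(P,P'):P'\in\mathcal P_\theta,\ P'_X=P_X\}.
\]
Our statistic is the sample analogue
\begin{equation}\label{eq:stat}
T_n(\theta):=\mathcal D(\hat P_n;\theta)=\inf\Big\{W\Big(\hat P_n,\frac1n\sum_{i=1}^nk_i\otimes\delta_{X_i}\Big):k_i\in\mathcal C_\theta(X_i)\text{ for all }i\Big\}.
\end{equation}
It is a variant of the statistic of Li and Henry (2022) with their outcome-space discrepancy. The model is evaluated only at the observed covariates, and no metric on the latent space is involved.

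\subsection{Critical value and validity}
Let $N_j$ be the size of a smallest $1/j$-net in $\mathcal F$. Set
\[
c_n:=\min_{1\leq j\leq n}\Big\{\frac2j+\sqrt{\frac{\log(2N_j/\alpha)}{2n}}\Big\},\qquad e_n:=\sqrt{\frac{\log(4r/\alpha)}{2n}}.
\]
Both tend to zero, and neither depends on $\Theta$ or on the latent space. The confidence region is
\[
CR_n:=\cl\big\{t\in[0,1]^r:\ T_n(\theta)<c_n\text{ and }|t-\hat P_{X,n}g_\theta|<e_n\text{ for some }\theta\in\Theta\big\}.
\]
Like $\Phi$, it depends on the model only through $\K$.

\begin{theorem}[Validity]\label{thm:size}
Under assumption~\ref{ass:meas}, $CR_n$ is a confidence region. For every $n$, every $\theta$ and every $P^{(n)}\in\mathcal P_\theta^{(n)}$ whose covariates are i.i.d.\ with law $P_X$,
\[
P^{(n)}(P_Xg_\theta\in CR_n)\geq1-\alpha.
\]
If $g_\theta$ is constant, its value is covered at the same level under any joint law of the covariates.
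\end{theorem}

\subsection{Consistency and maximal consistency}
The lower bound uses one more condition.

\begin{assumption}\label{ass:closed}
Either $\Y$ is finite, or $\K(x^{(m)})$ is closed for all $m$ and $x^{(m)}$.
\end{assumption}

\begin{theorem}[The limit of honest inference]\label{thm:main}
Suppose assumption~\ref{ass:meas} holds.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Let $X_1,X_2,\ldots$ be i.i.d. With probability one, the following holds for all triangular arrays of outcomes simultaneously. If, along a subsequence, $\hat P_n\Rightarrow P$, $t_n\in CR_n$ and $t_n\to t$, then $t\in\Phi(P)$.
\item Suppose assumption~\ref{ass:closed} also holds. For every $n$, every honest region $C_n$, every $P$ and every $t\in\Phi(P)$,
\[
P^{\otimes n}(t\in C_n)\geq1-\alpha.
\]
\end{enumerate}
\end{theorem}

Under i.i.d.\ sampling from $P$, part~(i) implies that $CR_n$ almost surely ends up inside any open set containing $\Phi(P)$. In particular it is eventually empty when $\Phi(P)$ is. With part~(ii), each value $t$ falls into one of two cases. Either no honest procedure ever has power above $\alpha$ against it, or our region almost surely excludes it from some sample size on.

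The idea of the proof is the following. Structures retained by the region attach an outcome distribution to each observed covariate. The empirical laws of these pairs have a limit point, and the limit is a randomized structure. No continuity in $x$ is needed, because the covariates are an i.i.d.\ sample. Conversely, a very large sample from a randomized structure defines a finite population that satisfies the model. A sample of size $n$ from this population is almost a sample from $P$.

\begin{corollary}[Maximal consistency under exchangeability]\label{cor:exch}
Suppose assumptions~\ref{ass:meas} and~\ref{ass:closed} hold and the observations are infinitely exchangeable. If some sequence of honest regions excludes $t$ with probability tending to one, then almost surely $t\notin CR_n$ for all large $n$.
\end{corollary}

This extends the maximal consistency property of Li and Henry (2022) from a single parametric structure to arbitrary families of structures. The next result locates the irrefutable set.

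\begin{proposition}\label{prop:sandwich}
Under assumption~\ref{ass:meas}, $I(P)\subseteq I^+(P)\subseteq\Phi(P)\subseteq I^w(P)$.
\end{proposition}

Section~\ref{sec:functions} shows that the middle inclusion can be strict. For the last one, take the single structure $Y=1\{X\text{ is rational}\}$ on $\X=[0,1]$, with $g\equiv0$. If $X$ is uniform and $Y=1$ under $P$, then $I^w(P)=\{0\}$ and $\Phi(P)=\varnothing$.

\medskip
\noindent\textbf{Example~\ref{ex:interval} continued.}
Take $\beta$ as the target. Since $|U|\leq|Y|+|\underline V|+|\overline V|$, weak convergence of the observable laws makes their joint laws with $U$ tight. Independence and the support restriction both pass to weak limits. Hence assumption~\ref{ass:closed} holds and $I^w=I$, so that $\Phi=I$.
\medskip

The proof of theorem~\ref{thm:main}(ii) uses honesty at laws with discrete covariates. The next result removes this feature when each structure is continuous, with no common modulus of continuity.

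\begin{proposition}\label{prop:density}
Let the model be discrete and satisfy assumption~\ref{ass:meas}. Suppose $\X=\mathbb R^d$, each $\pi_\theta(A|\cdot)$ and each $g_\theta$ is continuous, and $P_X$ has a density. Then the conclusion of theorem~\ref{thm:main}(ii) at $P$ holds for regions that are honest only over laws whose covariates have a density.
\end{proposition}

\section{The irrefutable set in three classes of models}\label{sec:classes}

\subsection{Discrete outcomes}
We first determine when identification analysis gives the right answer.

\begin{theorem}[Attainability of identified sets]\label{thm:gc}
Consider a discrete Borel model, and let the covariates be i.i.d.\ with law $P_X$. The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every $A\subseteq\Y$, every Borel $B\subseteq\X$ and every $\varepsilon>0$,
\[
\mathbb P\Big(\sup_{\theta\in\Theta}\int_B\pi_\theta(A|x)\,(\hat P_{X,n}-P_X)(dx)>\varepsilon\Big)\to0 .
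\]
\item $\Phi(P)=I^+(P)$ for every $P$ with covariate law $P_X$ and every Borel target that does not depend on $x$.
\item $\Phi(P)=I^+(P)$ for every such $P$ and every jointly Borel target for which $\sup_\theta|(\hat P_{X,n}-P_X)g_\theta|\to0$ in probability.
\end{enumerate}
\end{theorem}

Condition~(a) is preserved by mixing, so an unknown latent distribution does not affect it.

\begin{corollary}[Unknown latent distribution]\label{cor:vc}
Consider a discrete Borel model with $\theta=(\beta,Q)$ and $G_\theta(u,x)=G(u,x;\beta)$. Suppose that, for each $y$, the sets $\{x:y\in G(u,x;\beta)\}$ indexed by $(u,\beta)$ have VC dimension at most $v<\infty$. Then conditions \textnormal{(a)--(c)} hold for every $P_X$. Moreover, under i.i.d.\ sampling from any $P$, for all $n$ and $j$,
\[
\E\sup_\theta|T_n(\theta)-\mathcal D(P;\theta)|\leq\frac4j+4\sqrt{\frac{2\{\log(2N_j)+v|\Y|\log(n+1)\}}{n}} .
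\]
\end{corollary}

The sections of a semi-algebraic set have finite VC dimension (Laskowski, 1992). The corollary therefore covers every discrete model with a semi-algebraic graph, including example~\ref{ex:games}. By the same argument, (c) applies to counterfactual probabilities $g_\theta(x)=Q\{u:(u,x,\beta)\in E\}$ with $E$ semi-algebraic. For fixed $\beta$, the minimization of $T_n$ over $Q$ is a linear program, since $Q$ matters only through the masses of the finitely many patterns $(G(u,X_i;\beta))_{i\leq n}$.

\subsection{Independence as the only restriction}
Now let $G$ be fixed, let $\theta=Q$ range over all laws on $\U$, and let $g\equiv0$. Outcomes may be continuous and types may be functions. The responses that a single type can give are
\[
R(x^{(m)}):=\{y^{(m)}:\text{ for some }u,\ y_i\in G(u,x_i)\text{ for all }i\}.
\]

\begin{theorem}[Testable content of independence]\label{thm:indep}
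This model satisfies assumption~\ref{ass:meas}. It satisfies assumption~\ref{ass:closed} if all sets $R(x^{(m)})$ are closed. Whether or not they are closed, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\Phi(P)\neq\varnothing$.
\item For every $m$ and $P_X^{\otimes m}$-almost every $x^{(m)}$, the laws $P(\cdot|x_1),\ldots,P(\cdot|x_m)$ have a coupling concentrated on $\cl R(x^{(m)})$.
\item $P=\int\mu\,\Lambda(d\mu)$ for some law $\Lambda$ on $\Delta(\Y\times\X)$, where every $\mu$ in the support of $\Lambda$ satisfies $\mu_X=P_X$ and $\mu^{\otimes m}\{y^{(m)}\in\cl R(x^{(m)})\}=1$ for all $m$.
\end{enumerate}
\end{theorem}

Condition~(c) reduces a question about populations to one about individuals. Each $\mu$ looks like a single type in all finite samples, and it remains to decide whether it is one. For consumers the answer is positive.

\begin{theorem}[Random utility]\label{thm:rum}
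The model of example~\ref{ex:rum}, with $g\equiv0$, satisfies assumption~\ref{ass:meas}. Suppose that, under $P$, the conditional law of $|X|$ given $X/|X|$ is almost surely atomless. Then $\Phi(P)\neq\varnothing$ if and only if $P\in\mathcal P_\theta$ for some $\theta$.
\end{theorem}

The test that rejects when $CR_n=\varnothing$ thus has size at most $\alpha$ for every $n$ and every law of budgets. Under i.i.d.\ sampling from any non-rationalizable $P$ that satisfies the condition of the theorem, it almost surely rejects for all large $n$. No smoothness of demand is assumed.

\subsection{Unrestricted functions}\label{sec:functions}
Finally, consider a discrete model with a fixed latent law $Q$ and $\theta=(\beta,h)$. Here $\beta$ lies in a compact metric space, and $h$ is any Borel map from $\mathbb R^l$ to a compact metric space $\mathcal H$. For a given Borel map $\xi:\X\to\mathbb R^l$, let
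\[
G_\theta(u,x)=G(u,x;\beta,h(\xi(x))),\qquad g_\theta(x)=g(x;\beta,h(\xi(x))),
\]
where $g$ and the graph of $G$ are Borel. Define $\pi(A|x;\beta,\eta)$ from $G(\cdot,x;\beta,\eta)$ as in~\eqref{eq:artstein}.

\begin{theorem}[Unrestricted functions act as latent variables]\label{thm:relax}
This model satisfies assumptions~\ref{ass:meas} and~\ref{ass:closed}. Suppose $\pi$ and $g$ are continuous in $(\beta,\eta)$ for each $x$, and $\xi(X)$ is atomless under $P$. Then $\Phi(P)$ is the set of values $\E g(X;\beta,H)$, over all $\beta$ and all random vectors $(Y,X,H,U)$ with $H\in\mathcal H$ such that
\[
(Y,X)\sim P,\qquad U\sim Q\text{ is independent of }(X,H),\qquad Y\in G(U,X;\beta,H)\text{ a.s.}
\]
\end{theorem}

The variable $H$ may depend on all of $X$, so the exclusion restriction expressed by $\xi$ disappears. When $h(\xi(x))$ is itself the outcome distribution, this recovers the untestability of conditional independence for finite outcomes.

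\medskip
\noindent\textbf{Example~\ref{ex:mar} continued.}
Let the target be the mean $P_X\eta_1$, and let $P$ satisfy the model with $P_X$ atomless. Write $a(x):=P(Y=1|x)$ and $b(x):=P(Y=0|x)$. Then $I(P)=I^+(P)$ is the single point $P_X[a/(a+b)]$, whereas
\begin{equation}\label{eq:mar}
\Phi(P)=\Big[\,P_X\max\{a,1-b/\kappa\},\ P_X\min\{1-b,a/\kappa\}\,\Big].
\end{equation}
To see this, apply theorem~\ref{thm:relax} with $H=(H_1,H_2)\in[0,1]\times[\kappa,1]$, and let $s:=\E[H_1|X]$. The data require $a=\E[H_2H_1|X]$ and $b=\E[H_2(1-H_1)|X]$. Hence $\kappa s\leq a\leq s$ and $\kappa(1-s)\leq b\leq1-s$. Conversely, any $s$ within these bounds is attained by a Bernoulli $H_1$, with $H_2=a/s$ when $H_1=1$ and $H_2=b/(1-s)$ otherwise.

For instance, if $a=b=1/4$ and $\kappa\leq1/3$, the identified value is $1/2$ and $\Phi(P)=[1/4,3/4]$. These are the bounds of Manski (1989), which make no assumption on why data are missing.

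\section*{Discussion}

Under assumptions~\ref{ass:meas} and~\ref{ass:closed}, the irrefutable set is the exact limit of honest inference, and one optimal-transport region attains it. In this limit, nothing is lost by allowing dependent selection or by projecting out infinite-dimensional parameters.

The results have four limitations. First, coverage is conservative, whereas that of Li and Henry (2022) is exact. Second, we do not give optimal rates of convergence, nor an algorithm for general $\Theta$. Third, some condition like assumption~\ref{ass:closed} is needed for the lower bound. If $Y=U$, $Q$ ranges over laws with a density on $\mathbb R$ and $g\equiv0$, then $\Phi(P)=\{0\}$ for all $P$. Yet rejecting when $Y_1=0$ has size zero and detects a point mass at zero. Fourth, bounds on the smoothness of the structure can be built into $\Theta$, but knowledge of the covariate distribution is outside the framework and may allow more values to be excluded.

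\appendix

\section{Proofs of the main results}\label{sec:proofs}

The following construction recurs. Let a randomized structure $\nu$ generate $(P,t)$, and draw $(X_i,K_i,S_i)_{i\geq1}$ i.i.d.\ from $\nu$. Put
\begin{equation}\label{eq:population}
P_N:=\frac1N\sum_{i\leq N}K_i\otimes\delta_{X_i},\qquad \bar S_N:=\frac1N\sum_{i\leq N}S_i .
\end{equation}
Almost surely the empirical law of the draws converges to $\nu$. Since $(k,x)\mapsto k\otimes\delta_x$ is continuous, $P_N\Rightarrow P$ and $\bar S_N\to t$. By definition~\ref{def:phi}, for almost every realization and each $N$ there are $\theta_N$ and $k_{N,i}\in\mathcal C_{\theta_N}(X_i)$ with $(k_{N,i},g_{\theta_N}(X_i))_{i\leq N}$ as close as we wish to $(K_i,S_i)_{i\leq N}$. We call these \emph{fitted structures}. They are always chosen for a fixed realization, so their measurability is not an issue.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
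Write $z$ for the sample and let $O\subseteq[0,1]^r$ be open. The region meets $O$ if and only if some $a=(k_i,s_i)_{i\leq n}\in\K(X^{(n)})$ satisfies
\[
W\Big(\hat P_n,\frac1n\sum_ik_i\otimes\delta_{X_i}\Big)<c_n\quad\text{and}\quad\dist\Big(\frac1n\sum_is_i,O\Big)<e_n .
\]
These inequalities define an open set of pairs $(z,a)$, which is a countable union of open rectangles. By assumption~\ref{ass:meas}, $CR_n$ is measurable.

Let $P^{(n)}\in\mathcal P_\theta^{(n)}$ and condition on $X^{(n)}=x^{(n)}$. For almost every $x^{(n)}$, the $U_i$ are i.i.d.\ $Q_\theta$ and $Y_i\in G_\theta(U_i,x_i)$. In particular each $\mathcal C_\theta(x_i)$ is nonempty. With $f_\theta^*$ as in lemma~\ref{lem:dual}, that lemma gives
\[
T_n(\theta)\leq\sup_{f\in\mathcal F}\frac1n\sum_i\Big\{f_\theta^*(U_i,x_i)-\int f_\theta^*(u,x_i)\,Q_\theta(du)\Big\}.
\]
The map $f\mapsto f_\theta^*$ does not increase uniform distances. Replacing $\mathcal F$ by a $1/j$-net therefore lowers the right side by at most $2/j$. For each $f$ in the net, the variables $f_\theta^*(U_i,x_i)$ are independent and lie in $[0,1]$. Hoeffding's inequality and a union bound give $P^{(n)}(T_n(\theta)\geq c_n)\leq\alpha/2$.

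With i.i.d.\ covariates, Hoeffding's inequality also shows that $|(\hat P_{X,n}-P_X)g_\theta|\geq e_n$ has probability at most $\alpha/2$. This step is unnecessary if $g_\theta$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Work on the intersection over $m$ of the events given by lemma~\ref{lem:limit}(ii) for the correspondence $\K$ on $\X^m$. This event depends only on the covariates. Since $t_n\in CR_n$, there are $\theta_n$ and $k_{n,i}\in\mathcal C_{\theta_n}(X_i)$ such that
\begin{equation}\label{eq:retained}
W\Big(\hat P_n,\frac1n\sum_ik_{n,i}\otimes\delta_{X_i}\Big)<c_n,\qquad|t_n-\hat P_{X,n}g_{\theta_n}|<2e_n .
\end{equation}
Let $\nu_n$ be the empirical law of $(X_i,k_{n,i},g_{\theta_n}(X_i))_{i\leq n}$. Its first marginal converges, and its third lives on a compact set. The mean measure $n^{-1}\sum_ik_{n,i}$ of its second marginal converges by~\eqref{eq:retained}. By lemma~\ref{lem:tight}, $(\nu_n)$ is tight, so $\nu_n\Rightarrow\nu$ along a further subsequence.

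Any $m$ atoms of $\nu_n$, distinct or not, are fitted by the single structure $\theta_n$. Thus $\nu_n^{\otimes m}$ is concentrated on the graph of $\K$. By lemma~\ref{lem:limit}, $\nu^{\otimes m}$ is concentrated on the graph of $\cl\K$ for every $m$, so $\nu$ is a randomized structure. Passing to the limit in~\eqref{eq:retained} shows that it generates $(P,t)$.

\emph{Part (ii).} Let $\nu$ generate $(P,t)$ and fix $\varepsilon>0$. Let $B$ be a Borel subset of $\{\dist(t,C_n)\geq\varepsilon\}$ with the same $P^{\otimes n}$-probability. With the notation~\eqref{eq:population}, we claim that almost surely
\begin{equation}\label{eq:claim}
|\bar S_N-t|<\varepsilon\quad\text{implies}\quad P_N^{\otimes n}(B)\leq\alpha .
\end{equation}
Suppose first that $(K_i,S_i)_{i\leq N}\in\K(X^{(N)})$, as is the case when this set is closed. By convexity of $\mathcal P_\theta$, we have $\bar S_N\in I(P_N)$. On $B$ the region misses $\bar S_N$, so honesty gives~\eqref{eq:claim}. If $\Y$ is finite, $P_N^{\otimes n}(B)$ is a polynomial in $K_1,\ldots,K_N$ for fixed covariates, and the condition $|\bar S_N-t|<\varepsilon$ is open. Hence~\eqref{eq:claim} extends to $\cl\K(X^{(N)})$.

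Expand $P_N^{\otimes n}$ as an average over $n$-tuples of indices. A fraction at least $1-n^2/N$ of the tuples have distinct entries, and each of their terms has expectation $P^{\otimes n}$. Therefore
\begin{equation}\label{eq:resample}
(1-n^2/N)\,P^{\otimes n}(B)\leq\E P_N^{\otimes n}(B)\leq\alpha+\mathbb P(|\bar S_N-t|\geq\varepsilon).
\end{equation}
Letting $N\to\infty$ gives $P^{\otimes n}(\dist(t,C_n)\geq\varepsilon)\leq\alpha$. Since $C_n$ is closed, letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exch}]
By de Finetti's theorem, the law of the process is $\int P^{\otimes\infty}\Lambda(dP)$ for some $\Lambda$. Let $E$ be the set of $P$ such that $P^{\otimes n}(t\notin C_n)\leq\alpha$ for all $n$. The probability that $C_n$ excludes $t$ is at most $1-(1-\alpha)\Lambda(E)$, so $\Lambda(E)=0$. For $P\notin E$, theorem~\ref{thm:main}(ii) gives $t\notin\Phi(P)$. By part~(i), $t\notin CR_n$ eventually, $P^{\otimes\infty}$-almost surely. Integrate over $P$.
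\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sandwich}]
The first inclusion is immediate. Let $t_j\in I(P_j)$, with $t_j\to t$ and $P_j\to P$ in total variation. Fix $n$ and $\varepsilon>0$. By theorem~\ref{thm:size}, $P_j^{\otimes n}(\dist(t,CR_n)<\varepsilon)\geq1-\alpha$ for large $j$. Letting $j\to\infty$ and then $\varepsilon\downarrow0$ gives $P^{\otimes n}(t\in CR_n)\geq1-\alpha$. So, with positive probability under $P$, $t\in CR_n$ infinitely often. Theorem~\ref{thm:main}(i) gives $t\in\Phi(P)$.

If $t\in\Phi(P)$, accurate enough fitted structures give $P_N':=N^{-1}\sum_ik_{N,i}\otimes\delta_{X_i}\Rightarrow P$ and $t_N:=N^{-1}\sum_ig_{\theta_N}(X_i)\to t$. Since $t_N\in I(P_N')$, we have $t\in I^w(P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
In the proof of theorem~\ref{thm:main}(ii), replace each $\delta_{X_i}$ in $P_N$ by the uniform law on the ball of radius $b$ around $X_i$. Call the result $P_{N,b}$. Fix $\zeta>0$ and a realization with $|\bar S_N-t|<\varepsilon$. Take a fitted structure $\theta$ such that $|N^{-1}\sum_ig_\theta(X_i)-t|<\varepsilon$ and $K_i(A)<\pi_\theta(A|X_i)+\zeta$ for all $i$ and $A$.

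By continuity these strict inequalities persist when each $X_i$ moves by at most $b$, for small $b$. By lemma~\ref{lem:flow}, $P_{N,b}$ is then within $\zeta$ in total variation of a law in $\mathcal P_\theta$ with the same covariate density. The target of that law is within $\varepsilon$ of $t$. Hence $P_{N,b}^{\otimes n}(B)\leq\alpha+n\zeta$ for small $b$, and $\limsup_{b\downarrow0}P_{N,b}^{\otimes n}(B)\leq\alpha$.

The terms with distinct indices now have expectation $P_b^{\otimes n}$, where $P_b$ is $P$ with independent uniform noise of radius $b$ added to $X$. Since translation is continuous in $L^1$, $P_b\to P$ in total variation. The reverse Fatou lemma yields the inequality between the outer terms of~\eqref{eq:resample}, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gc}]
Assumption~\ref{ass:meas} holds by lemma~\ref{lem:borel}, and (c) clearly implies (b).

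\emph{(a) implies (c).} By proposition~\ref{prop:sandwich}, it suffices to show $\Phi(P)\subseteq I^+(P)$. Let $\nu$ generate $(P,t)$ and draw from it as in~\eqref{eq:population}. Let $\mathcal B_0$ be a countable algebra that generates the Borel sets of $\X$. Along some subsequence, the convergence assumed in~(c) and the convergence to zero of the positive parts of the suprema in~(a) are almost sure, for all $A$ and all $B\in\mathcal B_0$. Fix a realization on which these hold, together with the laws of large numbers for $S_i$ and $1_B(X_i)K_i(A)$.

Take fitted structures $\theta_N$ with errors at most $1/N$. Then $P_Xg_{\theta_N}\to t$. Since $\pi_{\theta_N}(A|X_i)\geq K_i(A)-1/N$, we also have, for $B\in\mathcal B_0$,
\[
\liminf_N\int_B\pi_{\theta_N}(A|x)\,P_X(dx)\geq\lim_N\frac1N\sum_{i\leq N}1_B(X_i)K_i(A)=P(A\times B).
\]
By lemma~\ref{lem:compact}, along a further subsequence each $\pi_{\theta_N}(A|\cdot)$ converges in $L^1(P_X)$. By the display, its limit is at least $P(A|\cdot)$ almost everywhere. Lemma~\ref{lem:flow} then gives laws in $\mathcal P_{\theta_N}$, with covariate marginal $P_X$, that converge to $P$ in total variation. Thus $t\in I^+(P)$.

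\emph{(b) implies (a).} Suppose (a) fails for some $A$, $B$ and $\varepsilon$. Take the target
\[
g_\theta:=\int_B\pi_\theta(A|x)\,P_X(dx),
\]
with $P_X$ held fixed. With positive probability, for infinitely many $n$ there is $\theta_n$ such that $\int_B\pi_{\theta_n}(A|x)\,\hat P_{X,n}(dx)>g_{\theta_n}+\varepsilon$. Fix such a covariate sequence within the events of lemma~\ref{lem:limit}(ii) for $\K$ and for $\psi(x,k,s):=1_B(x)k(A)$.

Selecting an outcome in $A$ whenever possible gives $k_{n,i}\in\mathcal C_{\theta_n}(X_i)$ with $k_{n,i}(A)=\pi_{\theta_n}(A|X_i)$. As $\mathcal A$ is compact, the empirical laws of $(X_i,k_{n,i},g_{\theta_n})$ have a limit point. By lemma~\ref{lem:limit}, it is a randomized structure with covariate law $P_X$, and the pair $(P,t)$ that it generates satisfies $P(A\times B)\geq t+\varepsilon$. However, \eqref{eq:artstein} implies that every point of $I^+(P)$ is at least $P(A\times B)$. So $t\in\Phi(P)\setminus I^+(P)$.
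\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
By Sauer's lemma, there are at most $M_n:=(n+1)^{v|\Y|}$ patterns $(G(u,X_i;\beta))_{i\leq n}$. If a Borel-indexed class of $[0,1]$-valued functions has at most $M$ restrictions to any $n$ points, symmetrization and the maximal inequality for Rademacher sums bound its expected uniform deviation by $2\sqrt{2\log(2M)/n}$.

The function $1_B\pi_\theta(A|\cdot)$ is a mixture over $u$ of the functions $1_B1\{G(u,\cdot;\beta)\cap A\neq\varnothing\}$, which have at most $M_n$ restrictions. This proves~(a). Next, let $f^*(u,x;\beta):=\max_{y\in G(u,x;\beta)}f(y,x)$. By lemma~\ref{lem:dual},
\[
\sup_\theta|T_n(\theta)-\mathcal D(P;\theta)|\leq\sup_{f}|(\hat P_n-P)f|+\sup_{f,u,\beta}|(\hat P_{X,n}-P_X)f^*(u,\cdot;\beta)| .
\]
Restricting $f$ to a $1/j$-net lowers each term by at most $2/j$ and leaves at most $N_jM_n$ restrictions. The bound follows.
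\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
The model is Borel, and $R$ is a measurable correspondence by projection. We drop the zero target from the notation.

We first show that $\K(x^{(m)})$ is the set of tuples of marginals of laws concentrated on $R(x^{(m)})$. Given $k_i\in\mathcal C_Q(x_i)$, draw $U\sim Q$, and then draw the $Y_i$ independently given $U$ from the corresponding couplings. This gives a law on $R(x^{(m)})$ with marginals $k_i$. Conversely, given $Y^{(m)}\in R(x^{(m)})$, select measurably a type $U$ that rationalizes it, and let $Q$ be the law of $U$.

Couplings with convergent marginals are tight, and finitely supported laws on a set are dense among the laws on its closure. So $\cl\K(x^{(m)})$ is the set of tuples of marginals of laws on $\cl R(x^{(m)})$. This proves the statement about assumption~\ref{ass:closed}. It also shows that (b) implies (a), by taking $K:=P(\cdot|X)$.

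\emph{(a) implies (c).} Draw from a randomized structure that generates $P$. Fix a realization for which $P_N\Rightarrow P$, $K^{(N)}\in\cl\K(X^{(N)})$ for all $N$, and the events of lemma~\ref{lem:limit}(ii) for $R$ hold for all $m$. Let $(Y_{N,i})_{i\leq N}$ be a coupling of $K_1,\ldots,K_N$ on $\cl R(X^{(N)})$. Let $\Lambda_N$ be the law of
\[
\mu_N:=\frac1N\sum_{i\leq N}\delta_{(Y_{N,i},X_i)} .
\]
Its mean measure is $P_N$. By lemma~\ref{lem:tight}, a subsequence converges to some $\Lambda$, whose mean measure is $P$. Each neighborhood of a point $\mu$ in the support of $\Lambda$ eventually has positive $\Lambda_N$-mass. So $\mu$ is a limit of possible values of $\mu_N$. For each such value, $\mu_N^{\otimes m}$ is concentrated on the graph of $\cl R$. Lemma~\ref{lem:limit} gives the same for $\mu^{\otimes m}$, and also gives $\mu_X=P_X$.

\emph{(c) implies (b).} Draw $\mu\sim\Lambda$, and then $(Y_i,X_i)_{i\leq m}$ i.i.d.\ from $\mu$. Since $\mu_X=P_X$, the covariates $(X_j)_{j\neq i}$ are independent of $(\mu,Y_i,X_i)$. Hence $Y_i$ has conditional law $P(\cdot|X_i)$ given $X^{(m)}\sim P_X^{\otimes m}$. The conditional law of $Y^{(m)}$ given $X^{(m)}$ is the required coupling.
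\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rum}]
Let $R(p^{(m)})$ be the set of $y^{(m)}$ for which $\{(y_i,p_i)\}_{i\leq m}$ is rational. As in the previous proof, every element of $\K(p^{(m)})$ is the tuple of marginals of a law on $R(p^{(m)})$. All such tuples are obtained in the submodel whose types are the finite rational lists, where a type predicts its listed bundles at its listed prices. The two models have the same $\K$, so assumption~\ref{ass:meas} holds and theorem~\ref{thm:indep} applies. Proposition~\ref{prop:sandwich} gives the ``if'' part.

Suppose $\Phi(P)\neq\varnothing$, and take $\Lambda$ from theorem~\ref{thm:indep}(c). Fix $\mu$ in its support and let $Z$ be the support of $\mu$. Then $p\cdot y=1$ on $Z$. Moreover, $Z$ contains no strict cycle $p_1\cdot y_2<1,\ldots,p_m\cdot y_1<1$, because strict cycles form an open set disjoint from the graph of $\cl R$. We show that a subset of $Z$ of full measure is rational.

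\emph{Step 1: an indirect utility function.} Let $O(p):=\{y\geq0:p\cdot y<1\}$. Say that $(y_l,p_l)$ is reachable from $p$ if there are $(y_1,p_1),\ldots,(y_l,p_l)\in Z$, $l\geq1$, with $y_1\in O(p)$ and $y_{j+1}\in O(p_j)$ for all $j<l$. Let $B(p)$ be the union of $O(p)$ and of the sets $O(p')$ over all $(y',p')$ reachable from $p$. Fix a law $\lambda$ with positive density on $\mathbb R_+^L$, and put $w(p):=\lambda(B(p))$. Concatenating chains gives
\begin{equation}\label{eq:revealed}
(y',p')\in Z\text{ and }p\cdot y'<1\quad\text{imply}\quad w(p')\leq w(p).
\end{equation}

\emph{Step 2: $w(sp)<w(p)$ for all $p$ and all $s>1$.} Clearly $B(sp)\subseteq B(p)$. Suppose the compact set $\{y\geq0:sp\cdot y=1\}$ were contained in $B(sp)$. It would be covered by finitely many sets $O(p_j)$, with each $(y_j,p_j)$ reachable from $sp$. These sets are closed under lowering quantities, so they would also cover $O(sp)$. The first bundle of the chain that leads to $(y_j,p_j)$ would then lie in some $O(p_i)$. Each $(y_j,p_j)$ would thus be reachable from some $p_i$, and finiteness would produce a strict cycle.

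Hence there is $y^*\notin B(sp)$ with $sp\cdot y^*=1$. The set $\{y\geq y^*:p\cdot y<1\}$ has positive $\lambda$-measure and lies in $B(p)\setminus B(sp)$, which proves the claim.

\emph{Step 3: removing a null set.} Let $Z_0(\mu)$ be the set of $(y,p)\in Z$ such that $w(p)=\lim_{s\uparrow1}w(sp)$. Since $w$ is monotone on each ray, it has countably many discontinuities there. As $\mu_X=P_X$, the atomlessness assumption gives $\mu(Z_0(\mu))=1$.

Let $(y,p)$ and $(y',p')$ belong to $Z_0(\mu)$. If $p\cdot y'\leq1$, then \eqref{eq:revealed} gives $w(p')\leq w(sp)$ for all $s<1$, so $w(p')\leq w(p)$. If $p\cdot y'<1$, then $w(p')\leq w(sp)<w(p)$ for some $s>1$. No cycle in $Z_0(\mu)$ can therefore contain a strict inequality, and $Z_0(\mu)$ is rational.

\emph{Step 4: the structure.} The set of $(\mu,p,y)$ with $y\in B(p)$ is open, because chains are defined by strict inequalities and $\{\mu:\mu(O)>0\}$ is open for each open $O$. So $w$ is jointly Borel in $(\mu,p)$, and $\{(y,p,\mu):(y,p)\in Z_0(\mu)\}$ is Borel. Take this set as the graph of $G_\theta$, with $Q_\theta:=\Lambda$. Draw $U\sim\Lambda$ and then $(Y,X)$ from the law $U$. Then $(Y,X)\sim P$, $X$ is independent of $U$, and $Y\in G_\theta(U,X)$ almost surely.
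\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
The correspondence $\K$ is unchanged if $h$ is required to be constant outside a finite set. Such maps are indexed by finite lists, which gives a Borel model. So assumption~\ref{ass:meas} holds, and assumption~\ref{ass:closed} holds because $\Y$ is finite.

Given $\beta$ and $(Y,X,H,U)$ as in the statement, let $K$ be the conditional law of $Y$ given $(X,H)$, and let $S:=g(X;\beta,H)$. Independent copies have distinct values $\xi(X_i)$ almost surely, so some $h$ satisfies $h(\xi(X_i))=H_i$ for all $i\leq m$. By~\eqref{eq:artstein}, the law of $(X,K,S)$ is a randomized structure. It generates $(P,\E S)$.

Conversely, let $\nu$ generate $(P,t)$, and take fitted structures $(\beta_N,h_N)$ with errors tending to zero. The correspondence
\[
F(x):=\{(k,s,\beta,\eta):\ s=g(x;\beta,\eta),\ k(A)\leq\pi(A|x;\beta,\eta)\text{ for all }A\}
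\]
has a Borel graph and closed values in a compact space. Fix a realization in the event of lemma~\ref{lem:limit}(ii) for $F$. Along a subsequence, $\beta_N\to\beta$ and the empirical laws of
\[
\big(X_i,\ k_{N,i},\ g_{\theta_N}(X_i),\ \beta_N,\ h_N(\xi(X_i))\big)_{i\leq N}
\]
converge to the law of some $(X,K,S,\beta,H)$ with $(X,K,S)\sim\nu$. By lemma~\ref{lem:limit}, $(K,S,\beta,H)\in F(X)$ almost surely.

Draw $Y$ from $K$. Then $(Y,X)\sim P$, $\E g(X;\beta,H)=t$, and $\mathbb P(Y\in A|X,H)\leq\pi(A|X;\beta,H)$ for all $A$. Lemma~\ref{lem:flow}, with $(X,H)$ as the covariate, supplies $U$.
\end{proof}

\section{Auxiliary lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:borel}
A Borel model satisfies assumption~\ref{ass:meas}.
\end{lemma}

\begin{proof}
Fix an open $O\subseteq\mathcal A^m$. Consider the tuples $(x^{(m)},\theta,\gamma_1,\ldots,\gamma_m)$ in which each $\gamma_i\in\Delta(\Y\times\U)$ has second marginal $Q_\theta$ and gives mass one to $\{(y,u):y\in G_\theta(u,x_i)\}$. Require also that the first marginals $k_i$ satisfy $(k_i,g_\theta(x_i))_{i\leq m}\in O$. These tuples form a Borel set, whose projection is $\{x^{(m)}:\K(x^{(m)})\cap O\neq\varnothing\}$.
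\end{proof}

\begin{lemma}[Duality]\label{lem:dual}
Let $f_\theta^*(u,x):=\sup_{y\in G_\theta(u,x)}f(y,x)$. If some law in $\mathcal P_\theta$ has covariate marginal $P_X$, then
\[
\mathcal D(P;\theta)=\max_{f\in\mathcal F}\{Pf-(Q_\theta\otimes P_X)f_\theta^*\}.
\]
\end{lemma}

\begin{proof}
The laws $P'\in\mathcal P_\theta$ with $P'_X=P_X$ form a convex set. The function $Pf-P'f$ is affine in each of $P'$ and $f$, and continuous in $f$ on the compact convex set $\mathcal F$. The minimax theorem of Fan (1953) gives $\mathcal D(P;\theta)=\max_f\{Pf-\sup_{P'}P'f\}$. Each $P'$ satisfies $P'f\leq(Q_\theta\otimes P_X)f_\theta^*$, and nearly optimal measurable selections of $G_\theta$ approach this bound.
\end{proof}

\begin{lemma}[Limits without continuity in the covariates]\label{lem:limit}
Let $\mathcal B$ be Polish, and give $\mathcal B^m$ a compatible totally bounded metric. Let $\psi:\X^m\times\mathcal B^m\to[0,1]$ be measurable in its first argument and $1$-Lipschitz in its second. Then $\nu_n^{\otimes m}\psi\to\nu^{\otimes m}\psi$ in each of the following cases.
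\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\nu_n\Rightarrow\nu$ on $\X\times\mathcal B$, and every $\nu_n$ has first marginal $P_X$.
\item The $X_i$ are i.i.d.\ with law $P_X$, and $\nu_n:=n^{-1}\sum_{i\leq n}\delta_{(X_i,b_{n,i})}\Rightarrow\nu$ along a subsequence. Here the conclusion holds along that subsequence, and $\nu$ has first marginal $P_X$, on an event of probability one that depends neither on the array $(b_{n,i})$ nor on the subsequence.
\end{enumerate}
In particular, let $F$ be a measurable correspondence from $\X^m$ to $\mathcal B^m$. In both cases, if every $\nu_n^{\otimes m}$ is concentrated on $\{(x,b):b\in\cl F(x)\}$, so is $\nu^{\otimes m}$.
\end{lemma}

\begin{proof}
Fix an integer $l\geq1$. The $1$-Lipschitz functions from $\mathcal B^m$ to $[0,1]$ have a finite $1/l$-net $h_1,\ldots,h_J$ in the uniform norm. Let $E_j$ be the set of $x\in\X^m$ for which $h_j$ is the first net point within $1/l$ of $\psi(x,\cdot)$. It is measurable, since uniform distances can be computed on a countable dense set. Choose continuous $\chi_j:\X^m\to[0,1]$ with $\sum_jP_X^{\otimes m}|\chi_j-1_{E_j}|\leq1/l$. Then $\psi_l(x,b):=\sum_j\chi_j(x)h_j(b)$ is bounded and continuous, and
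\[
|\psi(x,b)-\psi_l(x,b)|\leq\zeta_l(x):=\frac1l+\sum_j|\chi_j(x)-1_{E_j}(x)|,\qquad P_X^{\otimes m}\zeta_l\leq\frac2l .
\]
The error bound does not involve $b$. Weak convergence gives $\nu_n^{\otimes m}\psi_l\to\nu^{\otimes m}\psi_l$. In case~(i), it follows that $\limsup_n|\nu_n^{\otimes m}\psi-\nu^{\otimes m}\psi|\leq4/l$.

In case~(ii), the same bound holds on the event that $\hat P_{X,n}\Rightarrow P_X$ and $\hat P_{X,n}^{\otimes m}\zeta_l\to P_X^{\otimes m}\zeta_l$ for all $l$. This event has probability one by the strong law for U-statistics (Hoeffding, 1961), since $\zeta_l$ is bounded and tuples with repeated indices have total weight $O(1/n)$. Now let $l\to\infty$. For the last statement, take $\psi(x,b):=\min\{1,\dist(b,F(x))\}$.
\end{proof}

\begin{lemma}\label{lem:tight}
Let $\mathcal S$ be Polish. A sequence of laws on $\Delta(\mathcal S)$ whose mean measures converge weakly is tight.
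\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose compact sets $L_j$ whose complements have mass at most $\varepsilon4^{-j}$ under all the mean measures. The set $\{k:k(L_j^c)\leq2^{-j}\text{ for all }j\geq1\}$ is compact by Prokhorov's theorem. By Markov's inequality, it has mass at least $1-\varepsilon$ under each law in the sequence.
\end{proof}

\begin{lemma}\label{lem:flow}
In a discrete model, for every $P$ and $\theta$ there is $P'\in\mathcal P_\theta$ with $P'_X=P_X$ whose total variation distance from $P$ is at most
\[
\int\max_{A\subseteq\Y}\{P(A|x)-\pi_\theta(A|x)\}\,P_X(dx).
\]
\end{lemma}

\begin{proof}
We use the flow formulation of Galichon and Henry (2011). Fix $x$. Give each nonempty $D\subseteq\Y$ the supply $Q_\theta\{u:G_\theta(u,x)=D\}$ and each outcome $y$ the capacity $P(y|x)$. Link $D$ to its elements. By the max-flow min-cut theorem, the maximal flow is $1-\max_A\{P(A|x)-\pi_\theta(A|x)\}$. Take the lexicographically smallest maximal flow, which is Borel in $x$, and send the unused supply of each $D$ to its first element. This defines a selection mechanism. Its outcome distribution at $x$ differs from $P(\cdot|x)$ in total variation by at most the unused supply.
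\end{proof}

\begin{lemma}\label{lem:compact}
Under condition~\textnormal{(a)} of theorem~\ref{thm:gc}, each family $\{\pi_\theta(A|\cdot):\theta\in\Theta\}$ is relatively compact in $L^1(P_X)$.
\end{lemma}

\begin{proof}
Let $(h_j)$ be a sequence in the family and $X\sim P_X$. Pass to a subsequence along which the law of $(X,h_j(X))$ converges to the law $\nu$ of some $(X,H)$. Put $h(X):=\E[H|X]$ and $\sigma^2:=\E(H-h(X))^2$. By lemma~\ref{lem:limit}(i), $P_X|h_j-h|\to\E|H-h(X)|$. It suffices to show that $\sigma^2=0$.

Suppose $\sigma^2>0$. After discarding finitely many terms, $P_Xh_j\leq\E H+\sigma^2/2$ for all $j$. Let $F(x^{(m)}):=\{(h_j(x_1),\ldots,h_j(x_m)):j\geq1\}$. By lemma~\ref{lem:limit}(i), $\nu^{\otimes m}$ is concentrated on the graph of $\cl F$ for every $m$. The same holds for the law $\nu'$ with density $1+H-h(X)$ relative to $\nu$.

Under $\nu'$, $X$ still has law $P_X$, while $H$ has mean $\E H+\sigma^2$. For i.i.d.\ draws $(X_i,H_i)$ from $\nu'$, we therefore have, almost surely,
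\[
\sup_j(\hat P_{X,n}-P_X)h_j\geq\frac1n\sum_{i\leq n}H_i-\E H-\frac{\sigma^2}2\ \longrightarrow\ \frac{\sigma^2}2 .
\]
This contradicts~(a) with $B=\X$.
\end{proof}

\end{document}
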